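# THE DEPTH AT WHICH A RANDOM PARITY NET OF GROWING FAN-IN BECOMES UNIFORMLY RANDOM

Claude

*Autonomous unpublished manuscript*

Horibe [1] studied a layered net of randomly connected parity organs and argued that any fixed number of its outputs become independent. We determine the depth at which the whole map computed by the net becomes random. Let the net have $L=o(N)$ layers of width $N$, let the numbers $n,m\le N$ of inputs and outputs be of order $N$, and let the odd fan-in $s$ satisfy $\log N\ll s\ll N$. Then the entropy of the map is
$$\min\{LNs\log_2(N/s),\ mn\}+o(N^2).$$
If the first and last hidden layers have widths $n',m'\le N$ exceeding $n,m$ by $\varepsilon N$, the map is moreover asymptotically uniform, in total variation, among matrices with rows of odd weight, as soon as $LNs\log_2(N/s)\ge m'n'$. This matches the counting bound, constant included, as $\varepsilon\to0$.

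## 1. Review of the problem.

Vectors and matrices are over $\mathbb F_2$, and $|x|$ is the Hamming weight. A basic organ emits the sum of its $s=2r+1$ input lines. A *layer* of $v$ organs on $u$ points is formed by connecting each line independently to a uniformly chosen point. It is thus a $v\times u$ matrix whose rows are independent sums of $s$ random unit vectors. A net with widths $n=N_0,N_1,\dots,N_L=m$ computes the product of independent layers
$$M=A_L\cdots A_1 .$$
Every row of $M$ has odd weight. We call *ideal* the law under which the $m$ rows are independent and uniform among the vectors of odd weight.

The aim in [1] is a one-to-one net with independent outputs. The calculation there follows two patterns at a time and leads to depth about $\log n/\log s$. We ask for independence in the strongest sense: when are all the outputs, as functions on the whole pattern space, independent uniformly random parities?

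The rank of a single sparse matrix has been studied extensively [2], [3]. For products, the closest work concerns the walk on $GL_n(\mathbb F_2)$ which adds one random row to another, introduced by Diaconis and Saloff-Coste [4]. Ben-Hamou [5] proved that it mixes in $O(n^2\log n)$ additions, and Pillai and Smith [6] extended this to any number of columns. The counting bound for that walk is $n^2/\log_2 n$ [7]. Those upper bounds use functional inequalities for a reversible chain. Our layers need not be invertible, and we know of no published bound for the present net.

We shall show that a product of layers retains almost all the information in its factors until it has no room for more. The rows of a layer are exchangeable, so the entropy of one further output can be bounded (section 7). The polynomial Freiman–Ruzsa theorem turns this bound into a subspace modulo which further observations cost little (section 5). A few such observations identify the layer (sections 3 and 4). The result is a transport inequality for the entropy, whose solution is the counting bound (section 8).

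## 2. Assumptions and the counting bound.

Throughout $N\to\infty$, logarithms are to base 2, and $a>0$ is fixed.

**ASSUMPTION 1.** $s$ is odd, $s/\log N\to\infty$ and $s/N\to0$.

**ASSUMPTION 2.** All widths lie between $aN$ and $N$.

**ASSUMPTION 3.** $L=o(N)$.

Put
$$h=s\log(N/s).$$
Then $s=o(h)$ and $h=o(N)$. The critical depth will be of order $N/h$, within the range of assumption 3. A layer is *square* if it is $N\times N$. We write w.h.p. for "with probability $1-o(1)$". Error terms are uniform over the distributions which occur.

A row of a layer takes at most $(eN/s)^s=2^{(1+o(1))h}$ values. Hence
$$M\text{ takes at most }2^{(1+o(1))LNh}\text{ values.}\tag{1}$$
A row of a square layer equals a given $x$ with probability at most $(s/N)^{|x|}$, and its mean weight is at least $s(1-s/N)$. So a square layer has entropy
$$H(A)=(1+o(1))Nh.\tag{2}$$

## 3. Light vectors near the image of one layer.

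Let $A$ be a layer on $u$ points and let $|x|=i$. The coordinates of $Ax$ are independent and equal 1 with probability $\pi_i=\frac12\{1-(1-2i/u)^s\}$. For a small absolute constant $\gamma_0$ and large $N$, assumption 1 gives
$$\pi_i\ge\frac{\min(u,is)}{3u},\qquad \binom ui\le e^{\min(u,is)/100}\qquad(1\le i<\gamma_0u),\tag{3}$$
$$\pi_i\ge\frac12-\frac1N\qquad(i\ge\gamma_0u).\tag{4}$$

Now let $A$ be square. In the sum $\sum_i\binom Ni(1-\pi_i)^N$, the range (3) contributes $o(1)$ and the range (4) contributes $O(1)$. This sum is the expected size of the kernel, so
$$\mathbb E\dim\ker A=O(1).\tag{5}$$

Fix an integer $j$, and put $b=48j/\gamma_0$ and $d=\lceil bh\rceil$. Let $u_1,\dots,u_d$ be independent uniform indices. For any $N\times N$ matrix $A'$, let $A'^+$ denote $A'$ with the unit rows $e_{u_1},\dots,e_{u_d}$ appended.

We count the $x$ with $|A^+x|\le6js$. If $36j\le i<\gamma_0N$, Chernoff's bound gives $P(|Ax|\le6js)\le e^{-\min(N,is)/24}$, and the sum over these $x$ is $o(1)$. If $i\ge\gamma_0N$, then (4) gives $P(|Ax|\le6js)=O(2^{6jh-N})$. Independently, the appended coordinates have weight at most $6js$ with probability at most $e^{-\gamma_0d/8}\le e^{-6jh}$. The sum is again $o(1)$. Thus w.h.p. only vectors with $|x|<36j$ remain, and
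$$\operatorname{Im}A^+\text{ has at most }N^{36j}\text{ vectors of weight at most }6js.\tag{6}$$

Call a vector *light* if its weight is at most $3s$. Suppose (6) holds, and let $U\supset\operatorname{Im}A^+$ be a subspace with $\dim(U/\operatorname{Im}A^+)\le d'$. Draw $v_1,\dots,v_j$ independently and uniformly from the set $\mathcal R$ of light vectors of $U$, and let $v$ be their sum. It lies in one of $2^{d'}$ cosets of $\operatorname{Im}A^+$, and two of its values differ by a vector of weight at most $6js$. Therefore
$$H(v)\le d'+36j\log N=d'+o(h).$$

We claim that $H(v_i\mid v)=o(h)$. Put $Q=\log(N/s)$, and call a coordinate popular if it equals 1 in at least a fraction $1/Q$ of $\mathcal R$. There are at most $3sQ$ popular coordinates.

The part of $v_i$ on the popular coordinates and the support of $v$ is a set of at most $3s$ among at most $3s(j+Q)$ known positions. It costs $O(s\log Q)=o(h)$ bits. Every other 1 of $v_i$ is unpopular and is shared with another $v_{i'}$. This remaining part has mean weight at most $3sj/Q$, and hence entropy $O((s/Q)\log(NQ/s))=o(h)$. The claim follows, and so $j\log|\mathcal R|\le d'+o(h)$.

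Adding Chernoff's bound for the column weights, we have

**LEMMA 1.** *Fix $j$, and let $b$ and $A^+$ be as above. W.h.p. the following hold.*

*(i) All columns of $A$ have weight at most $(1+o(1))s$, and all columns of $A^+$ are light.*

*(ii) Every subspace $U\supset\operatorname{Im}A^+$ with $\dim(U/\operatorname{Im}A^+)\le d'$ contains at most $2^{d'/j+o(h)}$ light vectors.*

## 4. Recovery of a layer from a part of its image.

Let $X$ be a random $N\times N$ matrix with $\mathbb E\dim\ker X=o(N)$. Let $C$ be a uniform $N\times K$ matrix, where $aN\le K\le N$. Take $X$, $C$, the square layer $A$ and the indices $u_l$ independent.

Suppose we are told the $u_l$ and a subspace $V\subset\operatorname{Im}A^+$, which may depend on everything. Put
$$\kappa=\dim\{y\in\mathbb F_2^K: A^+XCy\in V\}.$$
We shall describe $A$ in about $Nh(1-\kappa/K)$ bits.

Fix a small $\beta>0$. Put $b'=9/\beta^2$ and $d'=\lceil b'h\rceil$, and take $j\ge b'/\beta$ in lemma 1. Call $A'$ a *candidate* if all columns of $A'^+$ are light and $V\subset\operatorname{Im}A'^+$.

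Start from $V^*=\mathbb F_2^{N+d}$. As long as some candidate lowers the dimension by at least $d'$, replace $V^*$ by $V^*\cap\operatorname{Im}A'^+$, choosing the candidate by a fixed rule. The final $V^*$ contains $V$ and is known to us. There are at most $2N/d'$ steps and fewer than $2^{4Nh}$ matrices with light columns. Hence $V^*$ belongs to a family of at most $2^{8N^2/b'}$ subspaces which depends only on the $u_l$.

For a member $V^\circ$ of this family, the space $W=\{x:A^+Xx\in V^\circ\}$ is independent of $C$. If its codimension is $c$, then $C^{-1}W$ is the kernel of a uniform $c\times K$ matrix. Such a matrix has rank at most $\rho\le\min(c,K)$ with probability at most $4\cdot2^{-(c-\rho)(K-\rho)}$. So
$$\dim C^{-1}W\le(K-c)^++\beta N$$
except with probability $4\cdot2^{-\beta^2N^2}$. By the choice of $b'$, this holds w.h.p. for the whole family.

From now on let $c$ belong to $V^*$. If $\kappa>\beta N$, we obtain $c\le K-\kappa+\beta N$. Otherwise we use $c\le N$. In both cases
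$$c\le N(1-\kappa/K+\beta/a).\tag{7}$$
Moreover $V^*\cap\operatorname{Im}A^+$ contains $A^+XW$, whose dimension is w.h.p. at least $N-c-o(N)$.

W.h.p. $A$ is itself a candidate. Since the procedure has stopped, the space $U=V^*+\operatorname{Im}A^+$ then satisfies $\dim(U/\operatorname{Im}A^+)<d'$.

Now describe the columns of $A^+$ in order. One bit tells whether the next column lies in the span of $V^*$ and the earlier columns. If it does, it is a light vector of a known subspace of $U$, and it costs $d'/j+o(h)\le(\beta+o(1))h$ bits by lemma 1(ii). If it does not, it costs $(1+o(1))h$ bits by lemma 1(i), its last $d$ coordinates being known. The number of columns of the second kind is
$$\dim\operatorname{Im}A^+-\dim(V^*\cap\operatorname{Im}A^+)\le c+o(N).$$
On the exceptional event, which has probability $o(1)$, we write down $A$ in $(1+o(1))Nh$ bits. Entropy is at most the mean description length, so (7) gives

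**LEMMA 2.** *For every $\eta>0$ there is a constant $b$ such that, with $d=\lceil bh\rceil$ and $N$ large, every random subspace $V\subset\operatorname{Im}A^+$ satisfies*
$$H(A\mid V,u_1,\dots,u_d)\le Nh\,(1-\mathbb E\kappa/K+\eta).$$

## 5. Rows whose sums carry little entropy.

For random vectors $S,S'$ over $\mathbb F_2$, let $d[S;S']=H(S+S')-\frac12H(S)-\frac12H(S')$, computed for independent copies. We use two results from Gowers, Green, Manners and Tao [8, Theorem 1.8 and Lemma A.2].

(PFR) *For every $S$ there is a subspace $E$ whose uniform variable $U_E$ satisfies $d[S;U_E]\le6\,d[S;S]$.*

(BSG) *For jointly distributed $S,S'$, the mean over $z=S+S'$ of $d[(S\mid z);(S'\mid z)]$ is at most $3I(S;S')+2H(S+S')-H(S)-H(S')$.*

Since $H(S+U_E)=\dim E+H(S\bmod E)\ge H(S)$, the subspace in (PFR) satisfies
$$H(S\bmod E)\le12\,d[S;S],\qquad\dim E\le H(S)+12\,d[S;S].\tag{8}$$

Let $T$ be a random matrix with at most $N$ rows $T_u$ and at most $2N$ columns. Let a row vector $z$ and side information $\Theta$ be jointly distributed with $T$ in any way. A *sampled row* is $T_u$ for a new independent uniform index $u$. In this section all entropies are conditional on the indices used. Fix $k\ge4$ and put
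$$\sigma=H(z+T_{u_1}+\dots+T_{u_k}\mid\Theta),\qquad \rho=N/\log k .$$

We first make sampled rows nearly independent by revealing a few of them, a device known as pinning [9], [10]. Let $\Theta_l$ consist of $\Theta$ and $lk$ sampled rows. The quantity
$$H(z\mid\Theta_l)+H(k\text{ further sampled rows}\mid\Theta_l)$$
is nonincreasing in $l$ and lies in $[0,2(k+1)N]$. For some $l<k^2$ its next decrement is therefore at most $\tau=4N/k$. Fix this $l$. Given $\Theta_l$, a group of $k$ sampled rows has mutual information at most $\tau$ with $z$, and at most $\tau$ with another such group.

Let $e(i)$ be the entropy, given $\Theta_l$, of a sum of $i$ sampled rows. Conditioning on the other summands gives
$$e(i)\le e(i')+\tau\quad(i\le i'\le k),\qquad e(k)\le\sigma+\tau .$$
As $0\le e\le2N$, some power of two $i\le k/2$ has $e(2i)-e(i)\le O(\rho)$.

Let $S,S'$ be two sums of $i$ sampled rows, and let $\Lambda$ consist of $\Theta_l$, their indices and $S+S'$. Given $\Lambda$, the variable $S'$ is a translate of $S$. Apply (BSG), and then (8) for each value of $\Lambda$. We obtain a subspace $E=E(\Lambda)$ with
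$$H(S\bmod E\mid\Lambda)=O(\rho),\qquad\mathbb E\dim E\le e(i)+O(\rho)\le\sigma+O(\rho).$$

Let $T_u$ be one more sampled row. Then
$$H(S+T_u\mid\Lambda)\le e(i+1)\le e(i)+O(\rho),$$
$$H(S\mid\Lambda,T_u)\ge2e(i)-2\tau-e(2i)\ge e(i)-O(\rho).$$
Since $S+T_u$ and $S\bmod E$ determine $T_u\bmod E$, we also have
$$H(S+T_u\mid\Lambda)+H(S\bmod E\mid\Lambda)\ge H(T_u\bmod E\mid\Lambda)+H(S\mid\Lambda,T_u).$$
Together these give $H(T_u\bmod E\mid\Lambda)=O(\rho)$. This proves

**LEMMA 3.** *One can adjoin at most $k^3+k$ sampled rows to $\Theta$, obtaining $\Theta'$, and find a subspace $E$ determined by $\Theta'$, such that*
$$\mathbb E\dim E\le\sigma+O(N/\log k),\qquad H(T_u\bmod E\mid\Theta',u)=O(N/\log k).$$
*The implied constants are absolute.*

## 6. Comparison of sparse and dense connections.

Call an exchangeable sequence of vectors $\xi_1,\dots,\xi_\ell$, with $\ell\le N$, *smooth* if it has the following property. For fixed $k$ and $\gamma>0$ and all $i\le(1-\gamma)\ell$, one can arrange that w.h.p.
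$$\xi_{i+1}=\xi'+e_{u_1}+\dots+e_{u_k},$$
where the $u$'s are independent uniform indices, independent of $(\xi',\xi_1,\dots,\xi_i)$.

Independent uniform vectors are smooth, and so are the rows of a layer. The columns of an $N\times n$ layer are smooth too. Indeed, reveal which lines go to the first $i$ points. W.h.p. every organ still has at least $\lambda=\gamma s/2$ unrevealed lines. The entries of the next column are then independent, with means between $(1-e^{-2\lambda/N})/2$ and $1/2$. So this column has as an independent summand the sum of a Poisson($\lambda$) number of uniform unit vectors. That number is w.h.p. at least $k$.

Let $\Xi$ be the matrix with rows $\xi_i$, independent of a matrix $T$ as in section 5. Let $B$ be any fixed matrix of the same shape as $\Xi$. We compare $H(\Xi T\mid\Xi)$ with $H(BT)$, and may suppose that $\ell\to\infty$.

Fix a large integer $R$. Cut both $\Xi$ and $B$ into $R$ blocks of $p=\lfloor\ell/R\rfloor$ rows, neglecting fewer than $R$ rows. Let $F(i,j)$ be the entropy, given $\Xi$, of the first $i$ blocks of $\Xi T$ together with the first $j$ blocks of $BT$. Put $\alpha(i,j)=F(i,j+1)-F(i,j)$. This is nonincreasing in $i$.

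For $1\le i<R$, apply lemma 3 with $z=\xi'T$, where $\xi'$ belongs to $\xi_{ip+1}$. Let $\Theta$ consist of $\xi',\xi_1,\dots,\xi_{ip}$ and the observed blocks. By smoothness and exchangeability,
$$\sigma\le\{F(i,j)-F(i-1,j)\}/p+o(N).$$
To describe the next block of $BT$, give the adjoined rows, then all of $T\bmod E$, then $\dim E$ bits for each row of the block. The total is $p\sigma+O(N^2/\log k)+O(k^3N)$. Since $k$ is arbitrary,
$$\alpha(i,j)\le F(i,j)-F(i-1,j)+o(N^2).$$
Equivalently,
$$F(i-1,j+1)-F(i,j)\le\alpha(i-1,j)-\alpha(i,j)+o(N^2).$$
Summing along $i+j=c<R$ gives
$$F(0,c)-F(c,0)\le\sum_{i=1}^c\{\alpha(i-1,c-i)-\alpha(i,c-i)\}+o(N^2).$$

The sums on the right are nonnegative, and their total over all $c$ is at most $\sum_j\alpha(0,j)\le2N^2$. So one of them with $c\ge R-\sqrt R$ is $O(N^2/\sqrt R)$. The last $R-c$ blocks of $BT$ also have entropy $O(N^2/\sqrt R)$. Letting $R$ grow and averaging over $B$, we obtain

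**LEMMA 4.** *Let $\Xi$ have smooth rows, and let $B$ be any random matrix of the same shape, both independent of $T$. Then*
$$H(\Xi T\mid\Xi)\ge H(BT\mid B)-o(N^2),$$
*uniformly in the laws of $T$ and $B$.*

## 7. Change of entropy through one layer.

Let $X_t$ be a product of $t\le L$ square layers. By (5) and assumption 3, $\mathbb E\dim\ker X_t=o(N)$. Let $C$ be as in section 4, and let $B$ be uniform among the $\ell\times N$ matrices of rank $\ell$. Put
$$G_t(\ell)=H(BX_tC\mid B,C).$$
This is the entropy of $X_tC$ when its columns are reduced modulo a known random subspace of dimension $N-\ell$.

Fix a small $\gamma>0$ and put $q=\lfloor\gamma N\rfloor$. For $2q\le\ell\le N$ write
$$p=N-\ell,\qquad\Delta=G_t(\ell)-G_t(\ell-q)\le qK .$$
Let $X=X_t$, and let $A$ be the next layer. The constants in $O(\gamma)$ depend only on $a$.

**(A) The gain is the information retained about $A$.** Let $P$ and $Z$ be independent uniform matrices of sizes $N\times p$ and $p\times K$, and put
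$$T=[\,XC+PZ\ \ \ P\,].$$
Since $P$ has full rank except with exponentially small probability,
$$H(T\mid C)=(N+K)p+G_t(\ell)+o(1).$$

Choose an invertible $\hat A$, determined by $A$, with $\operatorname{rank}(\hat A-A)=\dim\ker A$. Then $\hat AP$ is uniform and independent of $(A,X,C,Z)$. Hence $T'=[\,AXC+\hat APZ\ \ \ \hat AP\,]$ satisfies the same formula with $G_{t+1}$ in place of $G_t$.

The difference $T'-AT$ has rank at most $\dim\ker A$, and therefore entropy $O(N)$ by (5). Likewise $H(T\mid A,AT)=O(N)$. Expanding $H(A,T\mid C)$ in two ways gives
$$G_{t+1}(\ell)-G_t(\ell)=H(A)-H(A\mid AT,C)+O(N).\tag{9}$$

**(B) The entropy of one further row.** Let $\varphi(i)$ be the entropy, given $C$, of the first $i$ rows of $AT$. These rows are exchangeable, so $\varphi$ is nondecreasing and concave. We have
$$\varphi(N)\le H(T\mid C)+H(A)=(N+K)p+G_t(\ell)+o(N^2).$$

Let $Y$ consist of the first $N-q$ rows of $AXC$. Replacing $AT$ by $T'$ shows that, up to $O(N)$, the value $\varphi(N-q)$ is $(N-q+K)p$ plus the entropy of $Y$ modulo a known random $p$-dimensional subspace.

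That quotient has dimension $\ell-q$. By lemma 4 for uniform vectors, its entropy is at least that of the first $\ell-q$ rows of $Y$, less $o(N^2)$. By lemma 4 for the rows of $A$, this in turn is at least $G_t(\ell-q)-o(N^2)$. Both applications are made for fixed $C$. Thus
$$\varphi(N)-\varphi(N-q)\le qp+\Delta+o(N^2).$$
For $i_0=N-\lfloor\gamma q\rfloor$, concavity yields
$$\varphi(i_0+1)-\varphi(i_0)\le\frac{\varphi(N)-\varphi(N-q)}{i_0-(N-q)}\le p+\frac\Delta q+O(\gamma)N.\tag{10}$$

**(C) The subspace.** Take $b$ from lemma 2 with $\eta=\gamma$, and put $\beta=\min(\gamma^3,\gamma/b)$. Apply lemma 3 to $T$ with a large constant $k$. Let $\Theta$ consist of $C$ and the first $i_0$ rows of $AT$, and let $z$ be a sum of $s-k$ sampled rows. Then $\sigma$ is at most the left side of (10), and we obtain $\Theta'$ and $E$ with
$$\mathbb E\dim E\le p+\Delta/q+O(\gamma)N,\qquad H(T_u\bmod E\mid\Theta',u)\le\beta N.\tag{11}$$

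We show that $E$ nearly contains the space $E_Z=\{(vZ,v):v\in\mathbb F_2^p\}$. Condition further on $A,X,C,Z$. Then $\Theta'$ reveals only $i_0+O(1)$ known linear combinations of the rows of $P$. At least $\gamma^2N/2$ of the unit vectors $e_u$ lie outside the span of these combinations. For such $u$ the row $P_u$ is still uniform, so $T_u$ is uniform on a coset of $E_Z$. By (11),
$$\tfrac12\gamma^2\,\mathbb E\dim\big((E+E_Z)/E\big)\le\beta N .$$
Consequently
$$\mathbb E\dim(E+E_Z)\le p+\Delta/q+O(\gamma)N.\tag{12}$$

**(D) Recovery of $A$.** Draw $u_1,\dots,u_d$ as in section 3, and put
$$V=\{A^+Tw:w\in E^\perp\}\subset\operatorname{Im}A^+ .$$
A vector $w\in(E+E_Z)^\perp$ has the form $(y,Zy)$, and then $Tw=XCy$. So in lemma 2 we have $\kappa\ge K+p-\dim(E+E_Z)$. By (12),
$$\mathbb E\kappa\ge K-\Delta/q-O(\gamma)N .$$

The indices are independent of $(A,T,C)$. Given them, $AT$ and $C$, the space $V$ is determined by the boundedly many adjoined rows and the $d$ classes $T_{u_l}\bmod E$. By (11) these cost at most $O(N)+d\beta N=O(\gamma)Nh$ bits. Lemma 2 therefore gives
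$$H(A\mid AT,C)\le Nh\{\Delta/(qK)+O(\gamma)\}.$$
Substituting this and (2) in (9), we have

**LEMMA 5.** *For fixed small $\gamma$, large $N$, $t<L$ and $2q\le\ell\le N$,*
$$G_{t+1}(\ell)-G_t(\ell)\ge Nh\left\{1-\frac{G_t(\ell)-G_t(\ell-q)}{qK}-O(\gamma)\right\}.$$

## 8. Entropy of the whole net.

Let $D_t(\ell)=\ell K-G_t(\ell)$ be the missing entropy, and put $\lambda=Nh/(qK)=o(1)$. Lemma 5 reads
$$D_{t+1}(\ell)\le(1-\lambda)D_t(\ell)+\lambda D_t(\ell-q)+O(\gamma)Nh .$$
Iterate this backwards over $\tau=\min(t,\lceil N/h\rceil)$ steps, stopping if the argument falls below $2q$. At the end use the trivial bound $D(\ell')\le\ell'K$. With $J$ binomial with parameters $\tau$ and $\lambda$, we get
$$D_t(\ell)\le\mathbb E(\ell K-qKJ)^++2qK+O(\gamma)N^2 .$$
The variable $qKJ$ has mean $\tau Nh$ and variance at most $qK\tau Nh=O(\gamma)N^4$. Hence $D_t(\ell)\le(\ell K-\tau Nh)^++O(\sqrt\gamma)N^2$. Since $\gamma$ is arbitrary,
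$$G_t(\ell)\ge\min(tNh,\ \ell K)-o(N^2).\tag{13}$$

Now consider the net with widths $n,N,\dots,N,m$. Write $M=A_LXA_1$, where $X$ is a product of $L-2$ square layers. Apply lemma 4 to the rows of $A_L$ and, after transposition, to the columns of $A_1$. With $\ell=m$ and $K=n$,
$$H(M)\ge H(A_LXA_1\mid A_L,A_1)\ge H(BXC\mid B,C)-o(N^2).$$
The right side is bounded below by (13), and $2Nh=o(N^2)$. The matching upper bound follows from (1) and $H(M)\le mn$.

If all layers are square and $L=o(N/h)$, we can say more. Here $G_t(N)\le H(X_t)=o(N^2)$, so lemma 5 with $\ell=K=N$ shows that every layer gains $(1-o(1))Nh$. Thus $H(M)\ge G_L(N)\ge(1-o(1))LNh$. When $Lh/N$ is bounded below and at most 1, the same follows from (13). Passing to subsequences covers all $L\le N/h$. We have proved

**THEOREM 1.** *Under assumptions 1–3, the net with widths $n,N,\dots,N,m$ satisfies*
$$H(M)=\min\{LNh,\ mn\}+o(N^2).$$
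*If $n=m=N$ and $1\le L\le N/h$, then moreover $H(M)=(1+o(1))LNh$.*

## 9. Independence of the output functions.

A deficit of $o(N^2)$ bits does not give closeness in total variation. One more layer on each side removes it.

Fix $\varepsilon>0$ and take widths $n,n',N,\dots,N,m',m$, where $n'\ge n+\varepsilon N$ and $m'\ge m+\varepsilon N$. Suppose $LNh\ge m'n'$. Write $M=A_LXA_1$, where $X$ is now $m'\times n'$. By theorem 1, $H(X)=m'n'-o(N^2)$.

The logarithm of the density of $X$ with respect to the uniform law has mean $o(N^2)$, and its negative part has mean at most 1. After conditioning $X$ on an event of probability $1-o(1)$, we may therefore assume that
$$P(X=x)\le2^{\delta N^2-m'n'}\quad\text{for all }x,\qquad\delta=o(1).\tag{14}$$

**(A) Each row of $A_LX$ is hard to predict.** Let $\xi$ be a random row of $A_L$. For a subspace $W'$ of codimension at least $\varepsilon N/2$, the probability that $\xi\in W'$ is the mean of $(1-2|y|/m')^s$ over $y\in W'^\perp$. For a small constant $\gamma_1$, at most a fraction $2^{-\varepsilon N/4}$ of these $y$ have weight at most $\gamma_1N$. As $s$ is odd,
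$$P(\xi\in W')\le2^{-\varepsilon N/4}+(1-2\gamma_1)^s\le N^{-3}.\tag{15}$$

Put $\theta=\varepsilon/20$, and fix a space $W$ of row vectors with $\dim W<m$. Call $\xi$ *predictable* at $x$ if
$$P(\xi X=\xi x\mid wX=wx\text{ for all }w\in W)>2^{\theta N-n'} .$$
Call $x$ bad if a random row is predictable at $x$ with probability more than $2N^{-3}$.

Draw $k=\lfloor\varepsilon N/2\rfloor$ independent rows. At a bad $x$, (15) shows that with probability at least $N^{-3k}$ they are all predictable and linearly independent modulo $W$.

On the other hand, fix $k$ vectors independent modulo $W$. Given the values of $x$ on $W$, predictability confines each $\xi x$ to a set of density at most $2^{-\theta N}$. For a uniform $x$ these $k$ values are independent and uniform. So by (14), all $k$ vectors are predictable at $X$ with probability at most $2^{\delta N^2-\theta Nk}$. Comparing the two estimates,
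$$P(X\text{ is bad})\le N^{3k}2^{\delta N^2-\theta Nk}\le N^{-3}.$$

Let $x_1,\dots,x_m$ be the rows of $A_LX$, and take for $W$ the span of the first $i-1$ rows of $A_L$. Except with probability $3N^{-3}$, the value of $x_i$ then has probability at most $2^{\theta N-n'}$ given $A_L,x_1,\dots,x_{i-1}$.

**(B) The first layer makes such a row uniform.** This is an instance of extraction by a sparse matrix; compare Bogdanov and Guo [11]. Let $\nu$ be a measure of mass at most 1 on the odd vectors of $\mathbb F_2^{n'}$, with $\nu(x)\le2^{\theta N-n'}$. Put $\hat\nu(z)=\sum_x\nu(x)(-1)^{xz}$.

Consider the $\ell^1$ distance between the image of $\nu$ under $x\mapsto xA_1$ and the uniform measure of the same mass on odd vectors. By Cauchy–Schwarz and Parseval, its square is at most
$$2\sum_{1\le|y|\le n/2}\hat\nu(A_1y)^2 .$$
Here we have used that complementing $y$ only changes the sign of $\hat\nu(A_1y)$.

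For $\gamma_0n\le|y|\le n/2$, (4) and Parseval give $\mathbb E\hat\nu(A_1y)^2=O(2^{\theta N-n'})$. These terms total $O(2^{-(\varepsilon-\theta)N})$. For $|y|=i<\gamma_0n$, separating the pairs at distance at most $n'/4$ gives
$$\mathbb E\hat\nu(A_1y)^2=\sum_{x,x'}\nu(x)\nu(x')(1-2\pi_i)^{|x+x'|}\le2^{\theta N-0.18n'}+e^{-\pi_in'/2}.$$
By (3) and $\theta N\le n'/20$, these terms total $N^{-\omega(1)}$. So the mean distance is $N^{-\omega(1)}$.

Apply (B) to the conditional law of $x_i$ in (A), with its too probable values deleted. Since $A_1$ is independent of $(A_L,X)$, the row $x_iA_1$ is at mean distance $O(N^{-3})$ from uniform, given $A_1,A_L,x_1,\dots,x_{i-1}$. Replacing the rows of $M$ by ideal ones, from the last to the first, changes its law by $O(mN^{-3})=o(1)$.

Conversely, the ideal law is uniform on $2^{m(n-1)}$ matrices, while (1) bounds the number of values of $M$. We summarize these results in

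**THEOREM 2.** *Let assumptions 1–3 hold, fix $\varepsilon>0$, and let the widths be $n,n',N,\dots,N,m',m$ with $n'\ge n+\varepsilon N$ and $m'\ge m+\varepsilon N$. The total variation distance between the law of $M$ and the ideal law tends to $0$ if $LNh\ge m'n'$. It tends to $1$ if $LNh\le(1-\varepsilon)mn$.*

When $n'-n$ and $m'-m$ are small multiples of $N$, both bounds are arbitrarily close in ratio to
$$L^*=\frac{mn}{Ns\log(N/s)} .$$
The choice $n'=m'=N$ gives a net of constant hidden width. In particular, if $m=n$ and $N=cn$ with $c>1$, the transition lies between $(1-o(1))n/(ch)$ and $cn/h$ layers.

## 10. On the size of the net.

At depth $L^*$ the net has about $mn/\log(N/s)$ input lines. For $m=n$ and $s=N^{o(1)}$ this is
$$(1+o(1))\frac{n^2}{\log n},$$
whatever the fan-in and the width. Horibe noticed a similar independence of $r$ and $L$ in his estimate of order $n\log n$. The present number is of the order of Lupanov's bound, which is optimal for almost all matrices even when the circuit is designed for the matrix (see [12]).

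Shallower nets are economical as well. Let $n=m=N$ and $L\le N/h$. By theorem 1 and (1), any set of $2^{LNh/2}$ matrices has probability $o(1)$. Circuits with $g\le N^2$ two-input gates compute at most $2^{O((g+N)\log N)}$ maps. Hence w.h.p. every Boolean circuit for $M$ has $\Omega(LNh/\log N)$ gates. If $s\le N^{1-\alpha}$ for a fixed $\alpha>0$, no circuit improves on the random net by more than a constant factor.

We close with a remark on assumption 1. If $s$ is a sufficiently small multiple of $\log N$, then w.h.p. some input point is read by no organ, and $M$ has a zero column. So fan-in of order at least $\log N$ is necessary in theorem 2. For fixed $s$ a positive fraction of the organs is unread, and the constant in theorem 1 must change. We have not determined the entropy in that case.
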